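# A one-identity proof of convergence for the SCOP algorithm on two model problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the theorem of Rousseau, Tran and Sinoquet on the convergence of their SCOP algorithm for a simplified hybrid vehicle. The model has a quadratic cost, an upper bound on the state of charge, and a positive, strictly increasing power demand. One identity shows that the iterates exist, decrease, and tend to the first contact time of the optimal trajectory. No maximum principle or junction condition is used, and the demand need only be continuous. The convergence theorem for the elastic rope follows as a special case.**

## I. INTRODUCTION

In an optimal control problem with a bounded state, much of the difficulty lies in locating the times at which the bounds are reached. Multiple shooting computes these times once the pattern of contacts has been guessed ([2], [3]). Another approach is to ignore the bounds, find where they are most violated, and pin the state at that time. It is used in vehicle energy management ([1], [4], [5]) and has a discrete counterpart in resource allocation ([6, Sec. 4.3]).

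The SCOP algorithm of Rousseau, Tran and Sinoquet [1] is of the second kind. Their main result, Theorem 4.1 of [1], states that for a simplified hybrid vehicle the pinning times decrease to the first contact time. Their proof is the only one we know of. It obtains the trajectories from Pontryagin's principle and the contact time from junction conditions taken from [2]. It then bounds each iterate from above with one auxiliary function, bounds it from below with another, and passes to the limit in the recursion. An elastic rope is treated separately.

Here those three steps are replaced by an exact formula for the error, identity (13) below. Bounding its integrand gives existence, monotonicity and convergence together, with a rate. The trajectories and the contact time are justified by expanding a square, so that only one-variable calculus is needed.

Several ingredients have precedents. The positivity of the right-hand side of (13) is inequality (41) of [1]. The recursion turns out to be an instance of Dinkelbach's method for minimizing a ratio ([7]), and our contraction factor has the form known from Schaible's analysis of that method ([8]). The exact solution is a classical taut string ([9]), which we verify by the usual convexity argument ([3]). No result from these works is assumed.

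## II. DESCRIPTION OF THE METHOD

### A. The problem

SCOP applies to problems of the form

$$\min_{u(\cdot)}\int_0^S L(z(s),u(s),s)\,ds,\qquad z'=f(z,u,s),$$

where the scalar state satisfies $z(0)=\zeta_0$, $z(S)=\zeta_S$ and $z_{\min}\le z\le z_{\max}$. In both models below, the controls are real-valued and square-integrable, and one of the two bounds is infinite.

The subproblem $(\mathscr Q)[s,Z]$ is obtained by dropping the bounds, shortening the horizon to $[0,s]$, and prescribing the final state $z(s)=Z$.

### B. The algorithm

Let $\Pi_I$ denote the projection onto a closed interval $I$.

---

**Algorithm 1.** SCOP ([1])

Start from $k=0$, $s_0=S$, $Z_0=\zeta_S$.

1. Compute the optimal trajectory $z_k$ of $(\mathscr Q)[s_k,Z_k]$.
2. Stop if $z_{\min}<z_k<z_{\max}$ on $]0,s_k[$.
3. Let $s_{k+1}$ maximize $\max\{z_{\min}-z_k,\ z_k-z_{\max}\}$ over $[0,s_k]$.
4. Set $Z_{k+1}=\Pi_{[z_{\min},z_{\max}]}(z_k(s_{k+1}))$, increase $k$ by one, and return to step 1.

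---

## III. THE PROBLEM WITHOUT STATE CONSTRAINT

For a continuous function $\alpha$ on $[0,T]$ and for $s\in\,]0,T]$, put

$$J_s(x)=\int_0^s(\dot x+\alpha)^2\,dt,\qquad \beta(s)=\frac1s\int_0^s\alpha\,dt. \tag{1}$$

*Lemma 3.1:* Among the functions $x\in H^1(0,s)$ with $x(0)=\chi_0$ and $x(s)=X$, the functional $J_s$ has a unique minimizer. It is given by

$$\dot x=\lambda-\alpha,\qquad \lambda=\frac{X-\chi_0}{s}+\beta(s). \tag{2}$$

*Proof:* The final condition says that $\dot x+\alpha$ has mean value $\lambda$. Hence $J_s(x)=s\lambda^2+\int_0^s(\dot x+\alpha-\lambda)^2\,dt$. ■

## IV. ANALYSIS FOR THE HYBRID VEHICLE

We now write $t,x,T,X_k$ in place of $s,z,S,Z_k$. The vehicle model of [1] is

$$(\mathscr H)\qquad \min_{u(\cdot)}\int_0^T\alpha^2(t)u^2(t)\,dt \tag{3}$$

subject to

$$\dot x=-\alpha(1-u),\qquad x(0)=x(T)=\chi_0,\qquad x\le x_{\max}. \tag{4}$$

Throughout this section, the demand $\alpha$ is positive, continuous and strictly increasing on $[0,T]$, and

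$$c=x_{\max}-\chi_0>0.$$

Since $\alpha u=\dot x+\alpha$, the cost is $J_T(x)$, and Lemma 3.1 solves every subproblem.

Because $\alpha(0)<\beta(T)<\alpha(T)$, exactly one $\bar t\in\,]0,T[$ satisfies $\alpha(\bar t)=\beta(T)$. By (2), the first trajectory $x_0$ has slope $\alpha(\bar t)-\alpha$. Its only maximum point is therefore $\bar t$, where it takes the value

$$\bar x=\chi_0+\int_0^{\bar t}[\alpha(\bar t)-\alpha(\tau)]\,d\tau=\chi_0+\bar t\,[\beta(T)-\beta(\bar t)]. \tag{5}$$

If $x_{\max}>\bar x$, then $x_0$ solves $(\mathscr H)$ and SCOP stops at once. In the remaining case, we begin with the exact solution.

*Lemma 4.1:* Let $x_{\max}\le\bar x$. There are unique $t^*,t^{**}\in[0,T]$ such that

$$\int_0^{t^*}[\alpha(t^*)-\alpha(\tau)]\,d\tau=c=\int_{t^{**}}^T[\alpha(\tau)-\alpha(t^{**})]\,d\tau. \tag{6}$$

They satisfy $0<t^*\le\bar t\le t^{**}<T$, and $t^*=\bar t$ if and only if $x_{\max}=\bar x$.

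*Proof:* As a function of $t^*$, the first integral is continuous and vanishes at $0$. It is strictly increasing, since both the interval and the nonnegative integrand grow. Likewise, the second integral is continuous and strictly decreasing in $t^{**}$, and vanishes at $T$. At $\bar t$ both equal $\bar x-\chi_0\ge c$, by (5) and $\int_0^T[\alpha(\tau)-\alpha(\bar t)]\,d\tau=0$. The intermediate value theorem gives the result. ■

The first equation in (6) is the one that determines $t^*$ in [1, eq. (27)]. After division by $t^*$, it reads

$$\alpha(t^*)=\frac{x_{\max}-\chi_0}{t^*}+\beta(t^*). \tag{7}$$

The next proposition identifies $t^*$ as the first contact time. The convergence argument does not depend on it.

*Proposition 4.1:* Let $x_{\max}\le\bar x$. Problem $(\mathscr H)$ has a unique optimal trajectory, namely

$$x^*(t)=\chi_0+\int_0^t(w-\alpha)\,d\tau,\qquad w=\alpha\circ\Pi_{[t^*,t^{**}]}. \tag{8}$$

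It equals $x_{\max}$ exactly on $[t^*,t^{**}]$.

*Proof:* By (6), $x^*$ rises strictly by $c$ on $[0,t^*]$, is constant on $[t^*,t^{**}]$, and falls strictly by $c$ on $[t^{**},T]$. It is thus admissible, with the stated contact set.

Let $x$ be any admissible trajectory. Then

$$J_T(x)-J_T(x^*)=\int_0^T(\dot x-\dot x^*)^2\,dt+2\int_0^T w\,(\dot x-\dot x^*)\,dt. \tag{9}$$

Since $x-x^*$ vanishes at $0$ and $T$, Stieltjes integration by parts gives

$$\int_0^T w\,(\dot x-\dot x^*)\,dt=\int_{t^*}^{t^{**}}(x_{\max}-x)\,d\alpha\ \ge\ 0. \tag{10}$$

Hence $J_T(x)>J_T(x^*)$ unless $x=x^*$. ■

We come to the main result.

*Theorem 4.1:* Let $\alpha$ be positive, continuous and strictly increasing, and let $\chi_0<x_{\max}\le\bar x$. Then SCOP determines its times $t_k$ uniquely, they decrease strictly, and $t_1=\bar t$.

1) If $x_{\max}=\bar x$, the algorithm stops at $t_1=t^*$.

2) If $x_{\max}<\bar x$, the algorithm never stops and $t_k\to t^*$. For $k\ge1$, the times follow the fixed point iteration associated with (7),

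$$\alpha(t_{k+1})=\frac{x_{\max}-\chi_0}{t_k}+\beta(t_k), \tag{11}$$

and the errors $e_k=\alpha(t_k)-\alpha(t^*)$ satisfy

$$0<e_{k+1}<\Big(1-\frac{t^*}{t_k}\Big)e_k. \tag{12}$$

*Proof:* Write $\dot x_k=\lambda_k-\alpha$, as in (2).

**First step.** The trajectory $x_0$ peaks at $\bar t$ with value $\bar x\ge x_{\max}$. So $t_1=\bar t<T$ and $X_1=x_{\max}$. If $x_{\max}=\bar x$, then $t_1=t^*$, and $\lambda_1=\alpha(t^*)$ by (7). Thus $x_1$ increases strictly to $x_{\max}$, and the algorithm stops. Otherwise $t_1>t^*$.

**General step.** Suppose that $t_k>t^*$ and $X_k=x_{\max}$. Then $t_k\lambda_k=c+\int_0^{t_k}\alpha\,d\tau$. Replacing $c$ by the first integral in (6) and subtracting $t_k\alpha(t^*)$, we obtain

$$\boxed{\ \lambda_k-\alpha(t^*)=\frac1{t_k}\int_{t^*}^{t_k}[\alpha(\tau)-\alpha(t^*)]\,d\tau.\ } \tag{13}$$

On $]t^*,t_k[$ the integrand lies strictly between $0$ and $e_k$, so

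$$0<\lambda_k-\alpha(t^*)<\Big(1-\frac{t^*}{t_k}\Big)e_k. \tag{14}$$

In particular $\alpha(t^*)<\lambda_k<\alpha(t_k)$. The strictly decreasing slope $\lambda_k-\alpha$ therefore vanishes at a point of $]t^*,t_k[$. This is the only maximum point of $x_k$, and there $x_k$ exceeds $x_k(t_k)=x_{\max}$. Hence SCOP continues, with

$$t^*<t_{k+1}<t_k,\qquad X_{k+1}=x_{\max},\qquad \alpha(t_{k+1})=\lambda_k.$$

This closes the induction and turns (2) and (14) into (11) and (12). By (12), $0<e_k\le(1-t^*/T)^{k-1}e_1\to0$. Since $\alpha$ has a continuous inverse, $t_k\to t^*$. ■

*Remark 4.1:* This is Theorem 4.1 of [1], with differentiability of $\alpha$ relaxed to continuity and with the estimate (12) added. Our statement makes two necessary points explicit. The recursion holds only from $k=1$ on, because $X_0=\chi_0$. In the borderline case $x_{\max}=\bar x$, the sequence is finite and ends at $t^*$.

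*Remark 4.2:* In case 2, the factor in (12) tends to zero, so $e_k\to0$ superlinearly. Moreover, (2) and (8) give

$$x_k(t)-x^*(t)=e_{k+1}\,t\qquad\text{for } t\in[0,t^*].$$

The SCOP trajectories thus converge uniformly to the optimal one up to the first contact.

*Remark 4.3:* In case 2, let $N(t)=c+\int_0^t\alpha\,d\tau$. For $k\ge1$ we have $\lambda_k=N(t_k)/t_k$, and $t_{k+1}$ minimizes $N(t)-\lambda_kt$. This is Dinkelbach's iteration ([7], [8]) for the ratio $N(t)/t$.

## V. ANALYSIS FOR THE ELASTIC ROPE

We keep the letter $s$ for the abscissa. Given $g,h>0$, the second model of [1] is

$$(\mathscr E)\qquad\min_{u(\cdot)}\int_0^1\big[\tfrac12u^2(s)+g\,y(s)\big]\,ds \tag{15}$$

subject to

$$y'=u,\qquad y(0)=y(1)=0,\qquad y\ge-h. \tag{16}$$

Its convergence theorem, Theorem 5.1 of [1], requires no new argument.

*Theorem 5.1:* Let $0<h\le g/8$. The optimal rope first touches the floor at $s^*=\sqrt{2h/g}$. SCOP determines its points $s_k$ uniquely, they decrease strictly, and $s_1=\frac12$. If $h=g/8$, the algorithm stops at $s_1=s^*$. If $h<g/8$, then $s_k\to s^*$ and

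$$s_{k+1}=\frac12\Big[s_k+\frac{2h}{g\,s_k}\Big]\qquad\text{for }k\ge1. \tag{17}$$

*Proof:* Put $x=-y$ and $\alpha(s)=1+gs$. For any horizon $\sigma\in\,]0,1]$, integration by parts with $y(0)=0$ yields

$$\tfrac12J_\sigma(x)=\int_0^\sigma\big[\tfrac12y'^2+gy\big]\,ds-\alpha(\sigma)y(\sigma)+\tfrac12\int_0^\sigma\alpha^2\,ds.$$

The last two terms are fixed once $y(\sigma)$ is prescribed. Up to the sign of the state, $(\mathscr E)$ therefore has the same solution and the same SCOP iterates as $(\mathscr H)$ with $T=1$, $\chi_0=0$ and $x_{\max}=h$.

For these data, $\beta(s)=1+gs/2$, $\bar t=\frac12$ and $\bar x=g/8$. The first equation in (6) becomes $g(s^*)^2/2=h$, and (11) becomes (17). Proposition 4.1 and Theorem 4.1 give all the assertions. ■

As noted in [1], (17) is the Babylonian square root iteration. In this case, identity (13) is its familiar error formula

$$s_{k+1}-s^*=\frac{(s_k-s^*)^2}{2s_k}.$$

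## VI. CONCLUSIONS AND FUTURE WORKS

Both convergence theorems of [1] follow from identity (13), which extends the Babylonian error formula from an affine demand to any continuous, strictly increasing one. The same identity gives a superlinear rate for $\alpha(t_k)$, and uniform convergence of the trajectories up to the first contact.

The argument uses the quadratic cost, the monotone demand and the presence of a single state bound. It does not cover the realistic vehicle studied numerically in [1, Sec. VI], where the demand oscillates, the control is bounded and the state is bounded on both sides.
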